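\documentclass{llncs}
\usepackage{amsmath,amssymb,latexsym}
\usepackage{fullpage}

\newcommand{\scO}{\mathcal{O}}
\newcommand{\scP}{\mathcal{P}}
\newcommand{\scF}{\mathcal{F}}
\newcommand{\scR}{\mathcal{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pos}{\operatorname{pos}}
\newcommand{\rank}{\operatorname{rank}}
\renewcommand{\Pr}{\operatorname{Pr}}
\def\d{\delta}
\def\e{\epsilon}
\newcommand{\proofend}{\hspace*{\fill}\mbox{$\Box$}}

\title{Estimating individual node degrees in random graphs\\
from a constant number of traceroute monitors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In a network of average degree $d$, traceroute sampling needs on the order of $d$ monitors to see a constant fraction of the edges. This paper shows that far fewer can suffice to tell how many edges each node has. We model traceroute by first-in, first-out breadth-first search. The network is a random graph whose edge probabilities are unknown, are at most a constant times $d/n$, and satisfy a mixing condition. For $\e^{-\scO(1)}\le d\le n^{c/\log(1/\e)}$, we give an estimator that uses $k$ random monitors and finds the degree within a factor $1\pm\e$ for all but an expected fraction $2e^{-c\e^2k}+e^{-d^{1/6}}$ of the nodes. The number of monitors needed for $99\%$ of the nodes therefore depends on neither $n$ nor $d$. A lower bound shows that the exponent $\e^2k$ is optimal up to a constant factor. For Chung--Lu graphs with growing degrees whose ratio is bounded by an arbitrary constant, we find the exact limit of the best accuracy attainable with each fixed number of random monitors.
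\end{abstract}

\section{Introduction}
A router will not tell an outsider how many neighbors it has. Much of what is known about degrees in the internet, including the power laws reported in \cite{FFF}, was obtained indirectly. In \emph{traceroute sampling}, a few monitors record their routes to many targets, and the routes are merged into a map.

Such a map can be badly misleading. Lakhina, Byers, Crovella, and Xie found in simulations that it may show a power law when the true degrees are concentrated \cite{LBCX}, and this was later confirmed analytically \cite{CM,ACKM}. The difficulty is that a monitor contributes only a tree. With $k$ monitors the map has fewer than $kn$ edges, so if the average degree $d$ is much larger than $k$, nearly every edge is missing.

Flaxman and Vera proposed to estimate what is missing, node by node \cite{FV}. They treated the edges at a node as an animal population and two monitors as a capture and a recapture. Their estimator is finite only at nodes where two monitors see at least three common edges. When $d$ is large, however, a typical node is a leaf in every tree. Each monitor shows it one neighbor, and by the birthday paradox one expects no repeat until there are about $\sqrt d$ monitors. This leaves open the question of whether a few monitors can determine the degree of a \emph{typical} node.

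\subsection{Our contribution}
We answer this question for inhomogeneous random graphs, with the breadth-first model of traceroute used in \cite{CM,ACKM}. The matrix of edge probabilities is unknown to the estimator and may have any rank. We require that its entries be $\scO(d/n)$, that expected degrees be at least $d$, and that it mix in a bounded number of steps. Constants depend on these bounds. There are three results.
\begin{enumerate}
\item For $\e^{-\scO(1)}\le d\le n^{c/\log(1/\e)}$, a new estimator with $k$ random monitors has relative error at most $\e$ at all but an expected fraction $2e^{-c\e^2k}+e^{-d^{1/6}}$ of the nodes (Theorem~\ref{thm:main}). If also $d\ge(2\log n)^6$, then with high probability $\scO(\e^{-2}\log n)$ monitors suffice for all nodes at once. The whole trees are not needed: after $d^{\scO(1)}$ traceroutes per monitor to random targets, each node costs $k$ more.
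\item When $d$ is large, these numbers of monitors are optimal up to constant factors, even if monitors may be placed adaptively (Theorem~\ref{thm:lower}).
\item In Chung--Lu graphs with expected degrees in $[d,\kappa d]$, where $\kappa$ is fixed, $d\to\infty$ and $d=n^{o(1)}$, a simpler estimator is off by a factor that is asymptotically a constant divided by a Gamma variable of shape $k$. This holds for every $k\ge1$, and no estimator with $k$ random monitors has a better success rate for all $\kappa$ (Theorem~\ref{thm:exact}).
\end{enumerate}

The idea is to replace the count of recaptures by the \emph{waiting time until the first capture}. A search finds $u$ when it first explores a neighbor of $u$, and this happens sooner if $u$ has many neighbors. The order of the search is not observed, but it can be read from the tree, because nodes explored later have fewer children. This same decline causes the spurious power law in \cite{CM}. Here it serves as a clock.

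\subsection{Related work}
Clauset and Moore \cite{CM} and Achlioptas, Clauset, Kempe, and Moore \cite{ACKM} computed the degree distribution of a single breadth-first tree in a random graph. Bhamidi, Goodman, van der Hofstad, and Komj\'athy did the same for shortest-path trees with random edge lengths \cite{BGHK}. These papers predict the sample from the graph. Experiments in \cite{CM} also indicate that the uncorrected map needs a number of monitors linear in the average degree.

The closest work in the opposite direction is that of Flaxman and Vera \cite{FV}, who support their estimator by experiments and by a proof sketch for $G_{n,p}$ with $np\gg\log n$. We take from them the problem, the pairing of monitors, and the use of a median. Viger, Barrat, Dall'Asta, Zhang, and Kolaczyk estimate the number of nodes from traceroutes \cite{VBDZK}. Latapy, Rotenberg, Crespelle, and Tarissan measure the degree of a router by probing it from enough monitors to see its interfaces directly \cite{LRCT}. Kurant, Markopoulou, and Thiran correct the bias of partial breadth-first crawls, in which the degrees of visited nodes are known \cite{KMT}. When only random neighbors of a node can be sampled, its degree is usually estimated from collisions, at a cost of order $\sqrt d$; see \cite{EJPRS}. We know of no earlier guarantee for the degree of a typical node with a number of monitors independent of $d$.

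Estimating the size of a set from its first element in several random orders is Cohen's min-rank technique \cite{Cohen}. There the algorithm draws the orders. Here they are hidden, are not uniform, and are all generated by the graph being measured. We correct for nonuniformity by inverse-probability weighting \cite{HH}. Relations between a node's distances and its degree, or the spectrum of the model, have been studied by Evans and Chen \cite{EC} and by Loomba and Jones \cite{LJ}. The graph model is a finite form of that of Bollob\'as, Janson, and Riordan \cite{BJR}.

\subsection{Outline of what follows}
Section~\ref{sec:technique} sets out the model and derives the estimator. Section~\ref{sec:analysis} proves that it works. Section~\ref{sec:lower} gives the lower bound, and Section~\ref{sec:exact} gives the exact answer for Chung--Lu graphs. Section~\ref{sec:end} lists what remains open.

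\section{Estimation Technique}
\label{sec:technique}
Let $V$ be a set of $n$ nodes and let $K\ge2$. Write $\scP(n,d,K)$ for the set of symmetric nonnegative matrices $P=(p_{uv})$ such that, for some integer $1\le r\le K$ and all $u,v\in V$,
\begin{equation}\label{eq:model}
p_{uv}\le \frac{Kd}{n},\qquad D(u):=\sum_v p_{uv}\ge d,\qquad (P^r)_{uv}\ge\frac{d^r}{Kn}.
\end{equation}
The graph $G$ contains each edge $uv$, $u\ne v$, independently with probability $p_{uv}$. We write $N(u)$ for the set of neighbors of $u$. The class contains every symmetric matrix with entries in $[d/n,Kd/n]$. For suitable $K$ it thus allows power laws of any exponent over a fixed number of decades, with degree correlations and communities. Taking $r>1$ allows zero entries.

A monitor $s$ runs breadth-first search. It repeatedly \emph{explores} the node at the head of a queue, appending those of its neighbors that have not yet been \emph{found}. Nodes appended together are sorted by a total order on $V$. This order is fixed before $G$ is drawn, may depend on $s$, and is unknown to the estimator. Equivalently, each route is the lexicographically first shortest path from $s$. The monitor reports the resulting rooted tree $G_s$, with no ordering. Let $\pi_s(u)$ be the parent of $u$, and let $\pos_s(v)$ be the position of $v$ in the search, so that $\pos_s(s)=1$. The \emph{waiting time} of $u$ is
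\[
R_s(u)=\pos_s(\pi_s(u)),
\]
or $\infty$ if $u$ has no parent.

Here is the reasoning behind the estimator; Section~\ref{sec:analysis} justifies it. Let $\lambda$ be the largest eigenvalue of $P$, let $\mu$ be its eigenvector scaled to have sum $1$, and put
\[
h=P\mu=\lambda\mu,\qquad Q(u,v)=\frac{p_{uv}\,\mu(v)}{h(u)}.
\]
The stochastic matrix $Q$ is the maximal entropy random walk of $P$ \cite{BDLW}. After a few layers, the explored nodes resemble samples from $\mu$. Each step then finds $u$ with probability about $h(u)$, so $R_s(u)$ is nearly exponential with mean $1/h(u)$, and the parent has law close to $Q(u,\cdot)$. Thus one monitor measures the eigenvector centrality $h(u)$, which in general is not proportional to the degree. To correct this, let a second monitor $t$ wait for the neighbor that $s$ captured. The mean of $R_t(\pi_s(u))$ should be
\begin{equation}\label{eq:identity}
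\sum_v \frac{Q(u,v)}{h(v)}=\frac{D(u)}{\lambda\, h(u)}.
\end{equation}
So $D(u)$ is $\lambda$ times the ratio of the two mean waiting times.

It remains to recover positions and $\lambda$ from a tree. Let $L_j$ be the set of nodes at depth $j$ in $G_s$. For $j\ge2$, split $L_j$ into \emph{cohorts}: two nodes are in the same cohort if they have the same ancestor in $L_2$ (so cohorts in $L_2$ are single nodes). Each of $L_0$ and $L_1$ counts as one cohort. Every cohort occupies consecutive positions. For a cohort $B$, let $B^+$ be the set of children of its nodes. Put $g(B)=|B^+|/|B|$, and $g(v)=g(B)$ for $v\in B$. Define
\[
\rank_s(v)=\#\{w\in G_s: g(w)\ge g(v)\},\qquad
\widehat R_s(u)=\rank_s(\pi_s(u)),\qquad
\widehat\lambda_s=\frac{|L_{j+1}|}{|L_j|},
\]
where $j$ is the first index with $|L_j|\ge n/|L_2|^2$.

A \emph{group} consists of $b$ pairs of monitors $(s_1,t_1),\dots,(s_b,t_b)$. Its estimate of the degree of $u$ is
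\begin{equation}\label{eq:estimator}
\widehat\lambda_{s_1}\cdot
\frac{\sum_{i=1}^b \widehat R_{t_i}(\pi_{s_i}(u))}{\sum_{i=1}^b \widehat R_{s_i}(u)},
\end{equation}
or $\infty$ if some term is undefined. Given $k$ monitors, form $\lfloor k/(2b)\rfloor$ disjoint groups and let $\widehat{\deg}(u)$ be the median of their estimates ($\infty$ if there is no group). For a set $S\subseteq V$, define $\widehat{\deg}_S(u)$ in the same way, keeping in the numerator only the terms with $\pi_{s_i}(u)\in S$. This estimates $|N(u)\cap S|$.

There is also a version with \emph{sampled targets}. Each monitor traces routes to its own $n_t$ independent uniform targets. The size of each cohort or layer is replaced by $n/n_t$ times the number of targets in it, and $g(B)=0$ if $B$ contains no target. The rank of $v$ is the sum of these estimated sizes over the cohorts with $g(B)\ge g(v)$. In the threshold $n/|L_2|^2$ we use the number of distinct depth-two nodes seen on the routes. A route reveals the cohort of every node on it. Hence (\ref{eq:estimator}) needs only the further routes from $s_i$ to $u$ and then from $t_i$ to $\pi_{s_i}(u)$.

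\emph{Discussion:} The estimator does not fit $P$, and it never needs to see an edge twice. Given the trees and $n$, its only parameter is $b$.

\section{Theoretical analysis}
\label{sec:analysis}

\begin{theorem}\label{thm:main}
For every $K\ge2$ there are $A,b_0,c>0$ such that the following holds. Let $0<\e\le1/2$, let
\[
\e^{-A}\le d\le n^{1/(A\log(1/\e))},
\]
and let $P\in\scP(n,d,K)$. Place $k$ monitors independently and uniformly at random, and take $b=\lceil b_0/\e^2\rceil$. Then
\[
\frac1n\sum_{u\in V}\Pr\Big[\,\big|\widehat{\deg}(u)-\deg(u)\big|>\e\deg(u)\Big]\le 2e^{-c\e^2k}+e^{-d^{1/6}}.
\]
For each fixed $S\subseteq V$, the same bound holds for the event that $\widehat{\deg}_S(u)$ differs from $|N(u)\cap S|$ by more than $\e\deg(u)$. Both statements remain true with $n_t\ge d^{20}$ sampled targets per monitor.
\end{theorem}

In particular, if $d\ge(2\log n)^6$ and $k\ge 2c^{-1}\e^{-2}\log n$, then with probability at least $1-3/n$ every degree is estimated within $1\pm\e$.

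The searches from different monitors are dependent, since they share $G$. We avoid following them jointly. Given $G$, the monitors are independent, so it is enough to show that for most graphs the waiting time from \emph{one} random monitor has the right law. We first describe one search and show that its tree reveals its order. We then show that a given node is early in few of the searches, which makes the law of the waiting time insensitive to any one edge.

Throughout this section, the constants $c,C$ and those in $\scO(\cdot)$ and $\Theta(\cdot)$ depend only on $K$. For $f\colon V\to\mathbb R$, write $f(B)=\sum_{v\in B}f(v)$ and $\langle\mu,f\rangle=\sum_v\mu(v)f(v)$.

By (\ref{eq:model}), $d\le\lambda\le Kd$. The equations $P\mu=\lambda\mu$ and $P^r\mu=\lambda^r\mu$ give $\mu(u)=\Theta(1/n)$. So $h_-=\min h$ and $h_+=\max h$ are both $\Theta(d/n)$. Put $\phi=\mu/\|\mu\|_2^2$, so that $\phi(u)=\Theta(1)$. The chain $Q$ has stationary law $\mu\phi$, and $Q^r(u,v)=\lambda^{-r}(P^r)_{uv}\mu(v)/\mu(u)\ge c/n$. It therefore contracts total variation by a factor $1-c$ every $r$ steps. Since $\lambda^{-j}P^jf=\mu\cdot Q^j(f/\mu)$, we get
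\begin{equation}\label{eq:perron}
\big\|\lambda^{-j}P^jf-\langle\mu,f\rangle\phi\big\|_\infty\le Ce^{-cj}\|f\|_\infty\qquad(j\ge0).
\end{equation}

Fix a tolerance $\d>0$ smaller than a suitable constant, and assume
\begin{equation}\label{eq:range}
d\ge\d^{-A_0},\qquad n\ge d^{A_0\log(1/\d)},
\end{equation}
where $A_0=A_0(K)$ is sufficiently large. The constants in the lemmas do not depend on $A_0$. We follow each search for about $m$ steps, where
\[
m=2\left\lceil \frac{2\log(1/\d)}{h_-}\right\rceil,\qquad T=\frac{md}{n}=\Theta(\log(1/\d)).
\]
Note that $e^{-h_-m/4}\le\d$ and $T=\scO(\log d)$.

\subsection{A single search}
Consider the search from $s$ in $G-Z$, where $Z$ is a fixed set with $|Z|\le1$ and $s\notin Z$. Layer $j$ is \emph{thin} if $\lambda^j<n/d^5$. A cohort is \emph{early} if its first node has position at most $m$. It is \emph{main} if it is early and its layer is not thin. Let $U_B$ be the set of nodes of $G-Z$ not yet found when the exploration of the cohort $B$ begins.

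Let $\scF$ be a fixed family of functions $V\to[0,1]$, consisting of the $n$ functions $f_w(v)=np_{wv}/(Kd)$ and at most one more. The search is \emph{regular} if it has the following four properties.
\begin{description}
\item[(R1)] It finds at least $m$ nodes. If $\pos(v)\le m$ and $v$ has a parent $w\ne s$, then $\pos(v)\ge(d/8)\pos(w)$.
\item[(R2)] Let $J$ be the depth of the $m$th node. Then $cm\le\lambda^J\le Cdm$. For $j<J$ we have $|L_j|=\Theta(\lambda^j)$, and every node of $L_2$ has descendants in $L_{J-1}$. Early cohorts at depth $j\ge2$ have size $\Theta(\lambda^{j-2})$.
\item[(R3)] For every main cohort $B$ and every $f\in\scF$, $\big|f(B)/|B|-\langle\mu,f\rangle\big|\le\d^2$.
\item[(R4)] For every main cohort $B$, $g(B)=(1+\scO(\d^2))\,h(U_B)+\scO(\d^2)$.
\end{description}
By (R2), the thin layers together have $\scO(n/d^5)$ nodes, and each main cohort has between $cn/d^7$ and $Cm/d$ nodes.

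\begin{lemma}\label{lem:regular}
The search is regular with probability at least $1-e^{-d^{1/4}}$.
\end{lemma}

\emph{Proof:} We begin with (R1). Let $\xi_i$ be the number of children of the $i$th node, provided that this node exists and at most $m$ nodes have been found before it is explored. Otherwise put $\xi_i=d$. In the first case $\xi_i$ is, given the past, a sum of independent indicators with mean at least $d-(m+1)Kd/n\ge d/2$. So in both cases $\E[e^{-\xi_i}\mid\text{past}]\le e^{-0.3d}$. Hence $\xi_1+\dots+\xi_i\ge id/4$ for all $i$, except with probability $\sum_i e^{-id/20}\le2e^{-d/20}$. On this event the queue cannot empty before more than $m$ nodes are found. If $\pos(v)\le m$ and the parent of $v$ has position $i\ge2$, then $\pos(v)\ge\xi_1+\dots+\xi_{i-1}\ge id/8$.

When the exploration of a cohort $B$ begins, $B$ and $U_B$ are known, and no pair between them has been examined. Each $w\in U_B$ therefore joins $B^+$ independently, with probability
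\begin{equation}\label{eq:join}
1-\prod_{v\in B}(1-p_{vw})=\big(1-\scO(d|B|/n)\big)\sum_{v\in B}p_{vw}.
\end{equation}
For $f\ge0$, say that $B$ \emph{passes the test} $f$ if $f(B^+)$ is within $(d|B|)^{2/3}\|f\|_\infty$ of its conditional mean. By Bernstein's inequality, a test fails with conditional probability at most $2\exp(-c(d|B|)^{1/3})$. If it passes, then (\ref{eq:join}) gives
\begin{equation}\label{eq:step}
\big|f(B^+)-(Pf)(B)\big|\le Cd|B|\,\|f\|_\infty\,\eta(B),\qquad
\eta(B)=(d|B|)^{-1/3}+\frac{d|B|}{n}+\frac{|V\setminus U_B|}{n}.
\end{equation}

Choose $\ell=\scO(\log(1/\d))$ so that the factor $Ce^{-c\ell}$ in (\ref{eq:perron}) is at most $\d^3$. First apply the test $1$ to $L_0$ and $L_1$. If both pass, then $|L_1|=\Theta(d)$ and $|L_2|=\Theta(d^2)$, so each layer has $\scO(d^2)$ cohorts. In that case, apply the tests $1$ and $\phi$ to every cohort at depth $j\ge2$ of size at least $2^{j-2}$. Also apply the tests $P^if$, for $f\in\scF\cup\{1\}$ and $0\le i\le\ell$, to every cohort of size at least $\sqrt n$. The probability that (R1) or some test fails is at most
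\[
2e^{-d/20}+Cd^2\sum_{j\ge0}e^{-c(2^jd)^{1/3}}+Cn^2\ell\, e^{-cn^{1/6}}\le e^{-d^{1/4}}.
\]
Assume from now on that there is no failure.

For (R2), note that $J\ge3$. Applying (R1) to the ancestors of the $m$th node gives
\[
|L_0|+\dots+|L_j|\le m(8/d)^{J-1-j}\qquad(j<J).
\]
So a cohort $B$ at depth $2\le j\le J-2$ has
\[
\eta(B)\le(d|B|)^{-1/3}+10\,(m/n)(8/d)^{J-2-j}.
\]
Follow the cohorts that descend from one node of $L_2$. The test $\phi$ gives $\phi(B^+)=(1+\scO(\eta(B)))\lambda\phi(B)$. By induction the sizes at least double, so each of these cohorts is indeed tested, and the errors $\eta(B)$ sum to $\scO(d^{-1/3}+T/d)$. Thus for $2\le j<J$, layer $j$ has exactly $|L_2|$ cohorts, each of size $\Theta(\lambda^{j-2})$. It follows that $|L_j|=\Theta(\lambda^j)$ and $\lambda^{J-1}\le Cm$.

If $B$ has depth $J-1$ and $B^+$ is early, then $|V\setminus U_B|\le m$ and $d|B|\le C\lambda^{J-2}\le m$. So the test $\phi$ also gives $|B^+|=\Theta(\lambda^{J-2})$. The early cohorts cover the first $m$ nodes, whence $m\le C\lambda^J$. This proves (R2). It also shows that $\eta(B)=\scO(T/d)$ whenever $|B|\ge\sqrt n$ and $B^+$ is early.

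For (R3), let $B$ be a main cohort at depth $j$, and let $B^{(i)}$ be its ancestor cohort $i$ layers higher. By (\ref{eq:range}), $\lambda^{j-\ell-2}\ge n^{2/3}$. So for $i\le\ell$ these cohorts exist and have size $\Theta(\lambda^{-i}|B|)$, which is at least $\sqrt n$. Let $f\in\scF\cup\{1\}$. Since $\|P^if\|_\infty\le C\lambda^i$ by (\ref{eq:perron}), inequality (\ref{eq:step}) gives
\[
\big|(P^if)(B^{(i)})-(P^{i+1}f)(B^{(i+1)})\big|\le C|B|\,T/d\qquad(0\le i<\ell).
\]
Sum over $i$, and use $\ell T/d\le\d^3$ and (\ref{eq:perron}), to get
\[
f(B)=\lambda^\ell\phi(B^{(\ell)})\,\langle\mu,f\rangle+\scO(\d^3|B|).
\]
The case $f=1$ shows that $\lambda^\ell\phi(B^{(\ell)})=(1+\scO(\d^3))|B|$, and (R3) follows.

Finally, (R3) for $f_w$ says that $\sum_{v\in B}p_{vw}=(1+\scO(\d^2))|B|\,h(w)$ for every $w$. A main cohort has $d|B|/n\le\d^2$ and $(d|B|)^{2/3}\le\d^2|B|$. So (\ref{eq:join}) and the test $1$ give (R4).
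\proofend

\subsection{The tree reveals the order}

\begin{lemma}\label{lem:rank}
Suppose that the search from $s$ in $G$ is regular. Then $\widehat\lambda_s=(1+\scO(\d))\lambda$, and every node $v$ in a main cohort with $\pos_s(v)\le m/2$ satisfies
\[
|\rank_s(v)-\pos_s(v)|=\scO(\d n/d).
\]
With $n_t\ge d^{20}$ sampled targets, the same holds with probability at least $1-\d$ over the targets.
\end{lemma}

\emph{Proof:} The main cohorts are consecutive in the search. Call them $B_1,\dots,B_z$. Put $H_i=h(U_{B_i})$, and let $H_{z+1}$ be the corresponding value after $B_z$ has been explored. Only $\scO(n/d^4)$ nodes have been found when $B_1$ begins, so $H_1=(1-\scO(d^{-4}))\lambda$. Also $H_i-H_{i+1}=h(B_i^+)$.

Whenever $H_i\ge1$, (R4) gives $g(B_i)=(1+\scO(\d^2))H_i$. Since $h_+|B_i|=\scO(T/d)$ is small, it follows that
\begin{equation}\label{eq:clock}
\tfrac12h_-|B_i|\le\log(H_i/H_{i+1})\le2h_+|B_i|.
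\end{equation}
The main cohorts have at most $2m$ nodes in all. So by induction $H_i\ge H_1e^{-4h_+m}\ge d\,\d^C\ge1$ for all $i$, and (\ref{eq:clock}) always holds.

Suppose that $i<j$ and $g(B_j)\ge g(B_i)$. Then $\log(H_i/H_j)=\scO(\d^2)$, and (\ref{eq:clock}) gives $|B_i|+\dots+|B_{j-1}|=\scO(\d^2n/d)$. A single main cohort also has $\scO(\d^2n/d)$ nodes. Hence, for $w$ in a main cohort, the conditions $g(w)\ge g(v)$ and $\pos(w)\le\pos(v)$ agree unless $w$ is within $\scO(\d^2n/d)$ positions of $v$. The thin layers contribute a further error of $\scO(n/d^5)$.

It remains to count the nodes $w$ with $g(w)\ge g(v)$ in cohorts that are not early. Their children had not been found at the end of $B_z$, so there are at most $H_{z+1}/h_-$ such children. If $v\in B_i$, then $|B_i|+\dots+|B_z|\ge m/2$. The number of such $w$ is therefore at most
\[
\frac{H_{z+1}}{h_-\,g(v)}\le\frac{2H_{z+1}}{h_-H_i}\le\frac{2}{h_-}e^{-h_-m/4}=\scO(\d n/d).
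\]

By (R2), the layer $L_j$ that defines $\widehat\lambda_s$ has between $cn/d^4$ and $Cn/d^3$ nodes. It is a union of main cohorts within the first $\scO(n/d^3)$ positions. On these cohorts (\ref{eq:clock}) gives $H_i=(1-\scO(d^{-2}))\lambda$, and $\widehat\lambda_s$ is a weighted average of their values $g(B_i)$. This proves the claims for the full tree.

For sampled targets, consider the sets $B_i$, the sets $B_i^+$, the union of the thin layers, and the set of children of cohorts that are not early. Main cohorts lie in $\scO(1)$ layers, so these are $\scO(d^2)$ sets. By Hoeffding's inequality, all their sizes are estimated within $n/d^9$, except with probability $\scO(d^2)e^{-2d^2}\le\d$. Both $B_i$ and $B_i^+$ have at least $cn/d^7$ nodes, so their relative errors are $\scO(d^{-2})$. In particular each $B_i$ contains a target, so all of $L_2$ is seen. The estimated ratios are still $(1+\scO(\d^2))H_i$. The argument above now applies to the estimated sizes, with an extra error of $\scO(m/d^2)$ in the rank.
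\proofend

\subsection{A node is early in few searches}
Fix a node $u$. For $v\ne u$, let $n\rho(v)$ be the number of nodes $s\ne u$ whose search in $G-u$ satisfies (R1) and has $\pos_s(v)\le m$. Clearly $\sum_v\rho(v)\le m$, so the average of $\rho$ is $\scO(T/d)$. We need a bound for each $v$.

\begin{lemma}\label{lem:spread}
For every $v\ne u$, $\Pr[\rho(v)>d^{-1/2}]\le e^{-d^{1/4}}$.
\end{lemma}

\emph{Proof:} Since $\log m/\log d$ is large, we can write $m=\gamma^I$ with $I$ an integer and $d^{0.9}\le\gamma\le d^{0.95}$. Let $Z\subseteq V$ be any set, $v\notin Z$, and $j\ge0$. Let $Y_Z(v,j)$ count the nodes $s\notin Z$ whose search in $G-Z$ finds $v$, along a path $v=x_0,x_1,\dots,x_l=s$ with
\[
\pos_s(x_i)\le\gamma^{j-i}\qquad(0\le i\le l).
\]
Then $n\rho(v)\le Y_{\{u\}}(v,I)$. Indeed, (R1) gives the required inequalities for $i<l$, because $\gamma\le d/8$. If $l\ge1$, then $2\le\pos_s(x_{l-1})\le\gamma^{I-l+1}$ forces $I\ge l$, which is the inequality for $i=l$.

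We have $Y_Z(v,0)=1$ and, in every graph,
\begin{equation}\label{eq:mass}
\sum_{v\notin Z}Y_Z(v,j)\le n\gamma^j.
\end{equation}
Deleting $v$ does not change the positions or parents of the nodes that precede it. So for $j\ge1$,
\[
Y_Z(v,j)\le1+\sum_{w\notin Z\cup\{v\}}\1[w\in N(v)]\;Y_{Z\cup\{v\}}(w,j-1).
\]
Given $G-Z-v$, the terms of this sum are independent. By (\ref{eq:mass}), their means total at most $Kd\gamma^{j-1}$.

We use Rosenthal's inequality in the following form \cite{JSZ}. For independent $X_i\ge0$ and $q\ge2$, with an absolute constant $C$,
\[
\Big\|\sum X_i\Big\|_q\le Cq\Big(\sum\E X_i+\big(\textstyle\sum\E X_i^q\big)^{1/q}\Big).
\]
Take $q=d^{1/4}$ and $y_j=\gamma^{-j}\max_{Z,v}\|Y_Z(v,j)\|_q$. Apply the inequality conditionally on $G-Z-v$, and then take the $L^q$ norm. This gives
\[
y_j\le1+\frac{Cq}{\gamma}\Big(Kd+(Kd)^{1/q}y_{j-1}\Big)\le Cd^{0.35}+\tfrac12y_{j-1}.
\]
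So $y_j=\scO(d^{0.35})$ uniformly in $j$, and $\|\rho(v)\|_q\le Cd^{0.35}T/d\le d^{-0.6}$. By Markov's inequality the probability in question is at most $d^{-q/10}\le e^{-q}$.
\proofend

\subsection{The waiting time in a fixed graph}
Write $\E_s$ and $\Pr_s$ for averages over a uniform monitor $s$, with $G$ held fixed.

\begin{lemma}\label{lem:law}
Fix $u\in V$ and $f\colon V\to[0,1]$. With probability at least $1-e^{-d^{1/5}}$, the graph $G$ satisfies, for all integers $0\le t\le m$,
\[
\E_s\big[f(\pi_s(u))\,\1[R_s(u)\le t]\big]=\big(1-e^{-h(u)t}\big)(Qf)(u)+\scO(\d).
\]
\end{lemma}

\emph{Proof:} Include the product $f\cdot f_u$ in $\scF$. Let $\scR$ be the set of nodes $s\ne u$ whose search in $G-u$ is regular, and let $W=\{v:\rho(v)>d^{-1/2}\}$. Both sets are determined by $G-u$. By Lemmas~\ref{lem:regular} and~\ref{lem:spread} and Markov's inequality, each of the events
\[
|\scR|\ge(1-2\d)n,\qquad \sum_{v\in W}p_{uv}\le\d,\qquad N(u)\cap W=\emptyset
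\]
fails with probability at most $d^2e^{-d^{1/4}}$. Condition on a value of $G-u$ for which the first two hold. This does not affect the law of $N(u)$.

For $s\in\scR$, let $v_1,v_2,\dots$ be the order of the search in $G-u$. The search in $G$ agrees with it until $u$ is found. Hence $\pi_s(u)$ is the first $v_i$ in $N(u)$, and $R_s(u)=i$. Fix $t\le m$. For $N\subseteq V\setminus\{u\}$, let $F_s(N)$ be the value of $f$ at the first of $v_1,\dots,v_t$ that lies in $N$, or $0$ if there is none. Put $F=n^{-1}\sum_{s\in\scR}F_s$. The left side in the lemma is $F(N(u))+\scO(\d)$.

We first compute the mean. For $j\le m$, the first $j$ nodes consist of whole main cohorts and $\scO(n/d^5+m/d)$ other nodes. So (R3) gives
\[
\sum_{i\le j}p_{uv_i}f(v_i)=j\,h(u)(Qf)(u)+\scO(\d^2T),\qquad
\sum_{i\le j}p_{uv_i}=j\,h(u)+\scO(\d^2T).
\]
Note that $\d^2T=\scO(\d)$ and $\sum_{i\le m}p_{uv_i}^2=\scO(dT/n)$. The second formula thus gives $\prod_{j<i}(1-p_{uv_j})=(1+\scO(\d))e^{-h(u)i}$. Summation by parts with the first formula now yields
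\[
\E F_s(N(u))=\sum_{i\le t}f(v_i)\,p_{uv_i}\prod_{j<i}(1-p_{uv_j})=\big(1-e^{-h(u)t}\big)(Qf)(u)+\scO(\d).
\]
The same formula holds for $\E F(N(u)\setminus W)$, by the two events on which we conditioned.

We now prove concentration. Adding or removing one node $v$ changes $F$ by at most $\rho(v)$. Reveal the pairs $uv$ with $v\notin W$ one at a time. The Doob martingale of $F(N(u)\setminus W)$ has increments of size at most $a=d^{-1/2}$, and its conditional variances total at most
\[
\sum_{v\notin W}p_{uv}\rho(v)^2\le\frac{Kd}{n}\,d^{-1/2}\,m=KTd^{-1/2}=:\sigma^2.
\]
By Freedman's inequality \cite{Freedman}, such a martingale deviates by $\d$ with probability at most $2\exp(-\d^2/(2\sigma^2+2a\d))$. This is at most $e^{-d^{1/4}}$. On the third event, $F(N(u)\setminus W)=F(N(u))$.

Apply this to $\scO(T/\d)$ values of $t$, including $0$ and $m$, spaced at most $\d n/d$ apart. Both sides in the lemma increase with $t$, and the main term changes by $\scO(\d)$ between consecutive values. So the claim holds for all $t\le m$, and the total failure probability is $\scO(d^2)e^{-d^{1/4}}\le e^{-d^{1/5}}$.
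\proofend

\medskip
Now fix $S\subseteq V$ and put $D_S(u)=\sum_{v\in S}p_{uv}$. Call $u$ \emph{typical} if the conclusion of Lemma~\ref{lem:law} holds for both $f=1$ and $f=h_-\1_S/h$. Recall that $e^{-h(u)m}\le\d$. With the calculation in (\ref{eq:identity}), a typical $u$ satisfies
\begin{align}
\Pr_s[h(u)R_s(u)>x]&=e^{-x}+\scO(\d)\quad\text{for all }x\ge0,\label{eq:exp}\\
\E_s\left[\1_S(\pi_s(u))\frac{h(u)}{h(\pi_s(u))}\right]&=\frac{D_S(u)}{\lambda}+\scO(\d),\label{eq:parent}
\end{align}
where the expression in brackets in (\ref{eq:parent}) is $0$ if $u$ has no parent.

\begin{lemma}\label{lem:couple}
Fix a graph $G$ in which at most $\d n$ nodes have an irregular search, and let $u$ be typical. A uniform monitor $s$ can be coupled with an exponential variable $X$ of mean $1$ so that, except with probability $\scO(\sqrt\d)$,
\[
h(u)\widehat R_s(u)=X+\scO(\sqrt\d)\qquad\text{and}\qquad\widehat\lambda_s=(1+\scO(\d))\lambda.
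\]
This holds for the full tree and for $n_t\ge d^{20}$ sampled targets.
\end{lemma}

\emph{Proof:} By (\ref{eq:exp}), the distribution function of $e^{-h(u)R_s(u)}$ is within $\scO(\d)$ of the uniform one. The quantile coupling gives a uniform variable $e^{-X}$ with $|e^{-h(u)R_s(u)}-e^{-X}|=\scO(\d)$. Except with probability $\sqrt\d$ we have $e^{-X}\ge\sqrt\d$, and then $h(u)R_s(u)=X+\scO(\sqrt\d)$. Except with probability $\scO(\d)$, the search is regular and, by (\ref{eq:exp}), $n/d^4<R_s(u)\le m/2$. In that case $\pi_s(u)$ lies in a main cohort and Lemma~\ref{lem:rank} applies.
\proofend

\subsection{Proof of Theorem~\ref{thm:main}}
It suffices to treat $\widehat{\deg}_S$, since $S=V$ gives the degree. Take $b_0$ large, and put $\d=c_0/b^2$ with $c_0$ a small constant. Since $\e\le1/2$, we have $\log(1/\d)=\scO(\log(1/\e))$. So (\ref{eq:range}) holds if $A$ is large enough.

Call $u$ \emph{good} if
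\begin{itemize}
\item at most $\d n$ nodes have an irregular search in $G$;
\item $u$ and all its neighbors are typical;
\item $\deg(u)$ is within $\d d$ of $D(u)$, and $|N(u)\cap S|$ is within $\d d$ of $D_S(u)$.
\end{itemize}
The first condition fails with probability at most $e^{-d^{1/4}}/\d$, and the third with probability at most $4e^{-c\d^2d}$. By Lemma~\ref{lem:law} and the Cauchy--Schwarz inequality, the expected number of nodes that violate the second is at most
\[
\sum_v\E\big[(1+\deg(v))\,\1[v\text{ is not typical}]\big]\le Cnd\,e^{-d^{1/5}/2}.
\]
So the expected fraction of nodes that are not good is at most $e^{-d^{1/6}}$.

Fix $G$ and a good node $u$. The monitors, with their targets, are now independent. Consider one group and write $v_i=\pi_{s_i}(u)$. Apply Lemma~\ref{lem:couple} to $u$ and $s_i$, obtaining $X_i$. Then, given $s_i$, apply it to the typical node $v_i$ and the monitor $t_i$, obtaining an exponential variable $X_i'$ independent of $s_i$. Put $Y_i=X_i'\,\1_S(v_i)\,h(u)/h(v_i)$, with $Y_i=0$ if $v_i$ is undefined. Except with probability $\scO(b\sqrt\d)\le1/20$, we have $\widehat\lambda_{s_1}=(1+\scO(\d))\lambda$ and
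\[
\frac{h(u)}{b}\sum_i\widehat R_{s_i}(u)=\frac1b\sum_iX_i+\scO(\sqrt\d),\qquad
\frac{h(u)}{b}\sum_i\1_S(v_i)\widehat R_{t_i}(v_i)=\frac1b\sum_iY_i+\scO(\sqrt\d).
\]
The pairs $(X_i,Y_i)$ are independent and have bounded variances. Also $\E X_i=1$, and $\E Y_i=D_S(u)/\lambda+\scO(\d)$ by (\ref{eq:parent}). By Chebyshev's inequality, with probability at least $19/20$ both averages are within $\scO(b^{-1/2})$ of their means.

Thus, with probability at least $9/10$, the group's estimate is $D_S(u)+\scO(d\,b^{-1/2})$. For $b_0$ large, this is within $\e\deg(u)$ of $|N(u)\cap S|$. The groups are independent, and the median fails only if at least half of them fail. By Hoeffding's inequality this has probability at most $\exp(-0.32\lfloor k/(2b)\rfloor)\le2e^{-c\e^2k}$.
\proofend

\medskip
\emph{Discussion:} The degree distribution follows from the individual degrees. Let $F$ and $\widehat F$ be the empirical distribution functions of the true and estimated degrees. If at most a fraction $\beta$ of the estimates fail, then for every $x$,
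\[
F\big(x/(1+\e)\big)-\beta\le\widehat F(x)\le F\big(x/(1-\e)\big)+\beta.
\]

The lemmas also confirm that most nodes are leaves. The tree $G_s$ has at most $m+\#\{w:R_s(w)>m\}$ nodes with children. By Lemma~\ref{lem:law} and (\ref{eq:exp}), for a uniform monitor,
\begin{equation}\label{eq:leaves}
\E\,\#\{v: v\text{ has a child in }G_s\}=\scO(\d n).
\end{equation}
Let $k$ and $K$ be fixed, $d\to\infty$ and $d=n^{o(1)}$, so that $\d$ may be taken arbitrarily small. Then almost every node has degree at most $k$ in the merged map, and the recapture estimator of \cite{FV} is infinite at almost every node.

\section{How many monitors are necessary}
\label{sec:lower}
Call an estimate of $\deg(u)$ \emph{correct} if its error is at most $\e\deg(u)$. In this section a procedure may choose each monitor after seeing the previous trees, and it may know the tie-breaking orders.

\begin{theorem}\label{thm:lower}
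There are absolute constants $c,C>0$ such that the following holds. For $0<\e\le1/12$ and $1/\e\le d\le n/4$, there is a distribution on $\scP(n,d,2)$ under which, for every procedure with $k$ monitors, the expected fraction of incorrect estimates is at least
\[
c\,e^{-C\e^2k}-2e^{-c\e^2d},
\]
and the probability that all estimates are correct is at most
\[
\tfrac14+\exp\big(-cn\,e^{-C\e^2k}\big)+2n\,e^{-c\e^2d}.
\]
\end{theorem}

So for small $\beta$ and large $d$, a failure fraction of $\beta$ requires $\Omega(\e^{-2}\log(1/\beta))$ monitors. When $\e^2d\gg\log n$, getting every node right with high probability requires $\Omega(\e^{-2}\log n)$. Both bounds match Theorem~\ref{thm:main}.

\medskip
\emph{Proof:} A breadth-first search can be run by asking only whether the node being explored is adjacent to a node not yet found. Every positive answer is a tree edge. So the procedure can be simulated by adaptive queries to distinct pairs, \emph{fewer than $kn$ of which are answered positively}. Give the procedure the full transcript of these queries, and regard its own random choices as part of the transcript. The rest is a change-of-measure argument of the kind usual in sequential testing.

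Fix $V_0\subseteq V$ of size $\lfloor n/2\rfloor$, and draw independent fair bits $\sigma_u$ for $u\in V_0$. Put $p_{uv}=p_{vu}=(1+12\e\sigma_u)d/n$ for $u\in V_0$ and $v\notin V_0$, and let all other entries be $d/n$. Then $P\in\scP(n,d,2)$. For $u\in V_0$, the degree is within $\e d$ of $(1+6\e\sigma_u)d$, except with probability $2e^{-c\e^2d}$. When it is, a correct estimate exceeds $(1+3\e)d$ exactly if $\sigma_u=1$. So it suffices to bound how well the bits can be guessed.

The likelihood of the transcript is a product over queried pairs, and each factor involves at most one bit. The bits are therefore independent given the transcript. Let $\Lambda_u$ be the log-likelihood ratio of the true value of $\sigma_u$ against the other value. Then $|\Lambda_u|$ is determined by the transcript, and given the transcript, any guess of $\sigma_u$ is wrong with probability at least $e^{-|\Lambda_u|}/2$.

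Consider a query $uv$ with $u\in V_0$ and $v\notin V_0$. Let $p$ be its true edge probability and $p'\le1/2$ the alternative. Its conditional expected contribution to $\Lambda_u$ is the relative entropy, which is at most $(p-p')^2/(p'(1-p'))\le288\e^2p$. The expected sum of $p$ over all queries equals the expected number of positive answers. Hence $\sum_{u\in V_0}\E\Lambda_u\le288\e^2kn$. Also $\E e^{-\Lambda_u}=1$, which implies $\E|\Lambda_u|\le\E\Lambda_u+2$. So the average $\bar\Lambda$ of $|\Lambda_u|$ over $V_0$ satisfies $\E\bar\Lambda\le C\e^2k+2$.

By convexity, the conditional error probabilities sum to at least $|V_0|e^{-\bar\Lambda}/2$. Taking expectations and using convexity again gives the first claim. For the second, $\bar\Lambda\le4(C\e^2k+2)$ with probability at least $3/4$. By conditional independence, all guesses are right with conditional probability at most $\exp(-|V_0|e^{-\bar\Lambda}/2)$.
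\proofend

\section{Chung--Lu Graphs}
\label{sec:exact}
In a Chung--Lu graph \cite{CL}, node $u$ has a weight $w_u$ and $p_{uv}=w_uw_v/(n\bar w)$, where $\bar w$ is the mean weight. If all weights lie in $[d,\kappa d]$, then $P\in\scP(n,d,K)$ with $K=\max(2,\kappa^2)$. Here $D(u)=w_u$ and $h(u)=\lambda w_u/(n\bar w)$. Centrality is proportional to expected degree, so the monitors need not be paired.

We estimate $\bar w$ by a harmonic mean, as is usual for size-biased samples \cite{SH}. Let $\widehat w$ be the harmonic mean of the degrees in $G_{s_1}$ of the neighbors of $s_1$. For a constant $\theta>0$, put
\[
\widetilde{\deg}(u)=\frac{\theta\, n\,\widehat w}{\widehat\lambda_{s_1}\sum_{i=1}^k\widehat R_{s_i}(u)}.
\]
Let $\Gamma_k$ be a sum of $k$ independent exponential variables of mean $1$, and define
\[
\beta_k(\e)=\max_{\theta>0}\;\Pr\left[\frac{\theta}{1+\e}\le\Gamma_k\le\frac{\theta}{1-\e}\right].
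\]

\begin{theorem}\label{thm:exact}
Fix $k\ge1$ and $0<\e<1$. Let $d\to\infty$ with $d=n^{o(1)}$, and place $k$ monitors independently and uniformly.
\begin{enumerate}
\item For every fixed $\kappa$, all weights in $[d,\kappa d]$, and a uniform node $u$, the ratio $\widetilde{\deg}(u)/\deg(u)$ converges in distribution to $\theta/\Gamma_k$. With the maximizing $\theta$, the expected fraction of correct estimates tends to $\beta_k(\e)$.
\item For every $\zeta>0$ there is $\kappa$ such that every estimator based on the $k$ trees has an expected fraction at most $\beta_k(\e)+\zeta+o(1)$ of correct estimates, for some weights in $[d,\kappa d]$.
\end{enumerate}
\end{theorem}

\emph{Proof:} For part 1, write $s=s_1$. Only $\scO(d^2)$ nodes are found in the first two layers, with high probability, and $d^2=o(n)$. By Chernoff's bound, with high probability $|L_1|=(1+o(1))w_s$ and every $v\in L_1$ has degree $(1+o(1))w_v$ in $G_s$. Given $s$, the sum $\sum_{v\in L_1}1/w_v$ has mean $(1-1/n)w_s/\bar w$ and variance $\scO(1/d)$. So $\widehat w/\bar w\to1$ in probability.

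For each fixed small $\d$, condition (\ref{eq:range}) eventually holds, and $u$ is good with probability $1-o(1)$. Apply Lemma~\ref{lem:couple} to each monitor. Except with probability $\scO(k\sqrt\d)+o(1)$,
\[
\frac{\widetilde{\deg}(u)}{\deg(u)}=\frac{(1+\scO(\d))\,\theta}{\Gamma_k+\scO(k\sqrt\d)}.
\]
Letting $\d\to0$ proves part 1.

For part 2, choose $\tau$ large in terms of $k$ and $\zeta$, and then $M$ large in terms of $\tau$ and $\zeta$. Draw independent numbers $a_v\in[1,M]$ with density $1/(a\log M)$, and put $p_{uv}=a_ua_vd/n$. This is a Chung--Lu graph with weights $w_u=d\,\bar a\,a_u\in[d,M^2d]$, where $\bar a$ is the average of the $a_v$. Take $\kappa=M^2$, and let $u$ be a uniform node. With high probability $\deg(u)=(1+o(1))\,d\,a_u\,\E[\bar a]$. So, for any fixed $\e'\in(\e,1)$, a correct degree estimate yields an estimate of $a_u$ within $1\pm\e'$, except with probability $o(1)$.

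Give the estimator all $a_v$ with $v\ne u$, and the transcript of queries described in Section~\ref{sec:lower}. Let $\nu$ be the number of positive answers involving $u$, and let $x=(d/n)\sum a_v$, summed over the queried pairs $uv$. Thus $a_ux$ is the total edge probability of these pairs. We use four facts.
\begin{itemize}
\item With high probability $1\le\nu\le k$. Indeed, by (\ref{eq:exp}) and (\ref{eq:leaves}), with high probability $u$ has a parent and no child in each tree.
\item $\E[a_ux]=\E\nu\le2k$, so $\Pr[a_ux>\tau]\le2k/\tau$.
\item $\Pr[\nu\ge1,\ a_ux<1/\tau]\le1/\tau$. To see this, consider the queries at $u$ that leave the running total of edge probabilities below $1/\tau$. Their expected number of positive answers is at most $1/\tau$.
\item $\Pr[\tau^2\le a_u\le M/\tau^2]=1-4\log\tau/\log M$.
\end{itemize}
Hence, with probability at least $1-\zeta/3-o(1)$,
\[
1\le\nu\le k,\qquad x\le1/\tau,\qquad Mx\ge\tau.
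\]
This event is determined by the estimator's data. On it, the likelihood of $a_u=a$ is proportional to $(1+o(1))a^\nu e^{-ax}$, uniformly for $a\in[1,M]$. The posterior law of $a_ux$ is therefore within $o(1)$ in total variation of the law of $\Gamma_\nu$ conditioned on $[x,Mx]$. This interval contains $[1/\tau,\tau]$, so the posterior is within $\zeta/3+o(1)$ of the law of $\Gamma_\nu$.

An estimate $\widehat a$ is within $1\pm\e'$ of $a_u$ exactly when $a_ux$ lies between $\widehat ax/(1+\e')$ and $\widehat ax/(1-\e')$. This has posterior probability at most $\beta_\nu(\e')+\zeta/3+o(1)$. For $\nu<k$, the variable $\Gamma_\nu$ has the law of $\Gamma_k$ times an independent Beta variable, so $\beta_\nu(\e')\le\beta_k(\e')$. Finally, choose $\e'$ so that $\beta_k(\e')\le\beta_k(\e)+\zeta/3$. The bound then holds on average over the weights, and so it holds for some choice of them.
\proofend

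\medskip
\emph{Discussion:} The limit in part 1 does not depend on $\kappa$ or on the shape of the degree distribution. In this setting each monitor supplies one exponential observation of almost every node's degree, and part 2 shows that in the worst case nothing more can be extracted.

\section{Conclusion}
\label{sec:end}
In the random graphs studied here, counting a node's edges takes far fewer monitors than seeing them. A breadth-first tree records when each node was found, and $\Theta(\e^{-2})$ such records are necessary and sufficient to give most degrees within $1\pm\e$.

The results are asymptotic. We have not optimized the constants or tested the estimator on measured data. The graph model excludes hubs whose expected degree is unboundedly larger than the average, and it has few short cycles. So untruncated power laws, and the preferential attachment and geometric graphs simulated in \cite{FV}, are not covered. The clock also relies on ties being broken consistently, by a queue. Our proofs do not treat the randomly perturbed edge lengths used in the experiments of \cite{LBCX,FV}, or policy routing. It would be valuable to know whether measured round-trip times can supply the order in those settings.

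\end{document}
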